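# Relative Error Column Selection in the Spectral Norm for Sparse Matrices with Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small separators in the column intersection graph of a sparse matrix are known to reduce the cost of selecting columns for a low rank approximation. We show that they also govern its accuracy. Suppose that this graph belongs to a fixed class that is closed under subgraphs and has separators of size $O(n^\lambda)$, $0<\lambda<1$. Then $O(k\epsilon^{-1/(2(1-\lambda))})$ columns, up to a power of $\log(2/\epsilon)$, span a rank-$k$ approximation with spectral error at most $(1+\epsilon)\sigma_{k+1}(A)$. This number does not depend on the dimensions of $A$, whereas a general matrix can require a constant fraction of its $n$ columns. For fixed $\epsilon$, a deterministic algorithm finds the approximation with $O(\mathrm{nnz}(A)+n\,\mathrm{polylog}\,n+k^3)$ operations in exact arithmetic. For every $1/2\le\lambda<1$ we construct a class on which the number of columns is optimal up to logarithms of $1/\epsilon$. Finally, a class closed under subgraphs admits a bound of $k\,\mathrm{poly}(1/\epsilon)$ columns only if it has such separators for some $\lambda<1$.

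**Key words.** column subset selection, CUR decomposition, sparse matrices, graph separators, spectral norm

**AMS subject classifications.** 65F55, 65F50, 05C50

## 1. Introduction

This paper concerns low rank approximations built from a few columns of a sparse matrix. Such approximations inherit the sparsity of the input, but they are usually less accurate than the truncated singular value decomposition. Given $A\in\mathbb R^{m\times n}$, a rank $k$ and $0<\epsilon\le1$, we seek a small set $J$ of columns and a matrix $X$ such that

$$\|A-A_JX\|_2\le(1+\epsilon)\,\sigma_{k+1}(A),\qquad \operatorname{rank}X\le k. \tag{1.1}$$

We first recall what is known for arbitrary matrices. With exactly $k$ columns, strong rank revealing QR attains the factor $O(\sqrt{k(n-k)})$ in place of $1+\epsilon$ [10]. With $|J|\ge2k$ columns the best worst-case factor is of order $\sqrt{n/|J|}$ [2]. Hence (1.1) can require a constant fraction of all the columns. Better bounds are available under conditions on the spectrum, see e.g. [4]. In the Frobenius norm, by contrast, $O(k/\epsilon)$ columns always give relative error [2, 3].

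Our starting point is the work of Grigori, Cayrols and Demmel [9] on truncated LU and CUR factorizations by tournament pivoting. They single out matrices whose column intersection graph $G_\cap(A)$ lies in an $n^\lambda$-separable class closed under subgraphs. For $1/2\le\lambda<1$ they show that the cost of selecting columns drops from $O(k^2\,\mathrm{nnz}(A))$ to $O(k^{1+\lambda}\mathrm{nnz}(A))$. Their accuracy bounds make no use of the graph, and they grow with $m$ and $n$. We ask whether the same hypothesis also makes column selection more accurate. To our knowledge this question has not been considered.

In section 3 we show that it does. Throughout the paper we write

$$\beta=\frac1{1-\lambda},\qquad \kappa(\epsilon)=\left(\frac{\log^2(2/\epsilon)}{\sqrt\epsilon}\right)^{\beta}.$$

If $G_\cap(A)$ lies in such a class, with $0<\lambda<1$, then (1.1) holds with

$$|J|=O(k\,\kappa(\epsilon)). \tag{1.2}$$

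The constant depends only on the class. We assume nothing about the entries, the singular values, or the vertex degrees. For $\sqrt n$-separable classes, (1.2) is $k/\epsilon$ up to logarithms of $1/\epsilon$. Adding the rows that meet the selected columns gives a CUR decomposition with the same error bound (Theorem 3.4).

In section 4 we show that, for fixed $\epsilon$, the approximation is computed deterministically with $O(\mathrm{nnz}(A)+n\,\mathrm{polylog}\,n+k^3)$ operations. This is nearly linear in the size of the input for $k\le n^{1/3}$. For comparison, the randomized block Krylov method [16] reaches the same spectral error on any matrix, at a leading cost of $k\,\mathrm{nnz}(A)\log n/\sqrt\epsilon$ and with dense factors. The input sparsity time algorithm of [6] controls the Frobenius norm. The algorithm of [20] removes the factor $k$ from the $\mathrm{nnz}(A)$ term when the leading singular vectors are sparse.

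In section 5 we show that neither the hypothesis nor the exponent can be improved. If a class closed under subgraphs admits (1.1) for $k=1$ with $\mathrm{poly}(1/\epsilon)$ columns, then it is $n^\lambda$-separable for some $\lambda<1$ (Theorem 5.2). For every $1/2\le\lambda<1$ there is an $n^\lambda$-separable class that requires

$$|J|=\Omega\left(k\,(\epsilon\log(1/\epsilon))^{-\beta/2}\right) \tag{1.3}$$

for all $k$ and all small $\epsilon$ (Theorem 5.3).

Several ingredients have precedents. Counting eigenvalues through distant balls of large spectral radius is an idea of Jiang, Tidor, Yao, Zhang and Zhao [13]. Detecting a norm on bounded sets is studied as operator norm localization in [5]. Our rounds imitate an exchange argument for hitting sets of shallow brambles [1, Theorem 9]. Lemma 3.1 is a quantitative relative of the closure lemma in [7]. The final reduction to rank $k$ follows Sou and Rantzer [19] and Kacham and Woodruff [14].

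Unlike the factorization of [9], ours uses more than $k$ columns, and its middle factor is not the inverse of a pivot block. All results assume exact arithmetic.

## 2. Background

### 2.1. Notation

For a set $J$ of column indices, $\bar J$ is its complement and $A_J=A(:,J)$. We put $H=A^TA$ and write $H[J]$ for a principal submatrix. Norms are 2-norms, and singular values beyond the dimensions of a matrix are zero.

The graph $G=G_\cap(A)$ has one vertex per column. Two vertices are adjacent if the columns have a nonzero in a common row. Thus $H(i,j)=0$ for distinct nonadjacent $i,j$. We write $G-Z$ for the graph obtained by deleting the vertices in $Z$. Balls and distances refer to the number of edges on a path.

### 2.2. Separable classes

We call a class $\mathcal S$ of graphs *$n^\lambda$-separable* if it is closed under subgraphs and there is a constant $c$ with the following property. Every member with $s$ vertices has at most $cs^\lambda$ vertices whose removal leaves components with at most $2s/3$ vertices. In sections 2 to 4 we fix such a class with $0<\lambda<1$ and assume $G\in\mathcal S$. Implied constants depend only on $c$ and $\lambda$.

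A member with $s$ vertices has $O(s)$ edges [15]. Since the class is closed under subgraphs, greedy colouring gives every member a proper colouring with at most $\chi=O(1)$ colours. We also need a standard consequence of nested dissection.

**Lemma 2.1.** *There is a constant $c_1\ge1$ with the following property. Let $F\in\mathcal S$ have $s$ vertices, of which $t$ are marked, and let $p,q\ge1$. Then one can remove at most*

$$c_1\left(s/q^{1-\lambda}+t\,q^\lambda/p\right)$$

*vertices so that every remaining component has at most $p$ marked vertices.*

*Proof.* Dissect recursively until all components have at most $q$ vertices. Charge the separator of a component of size $s'$ equally to its vertices, at most $c\,s'^{\lambda-1}$ each. The dissected components containing a given vertex shrink geometrically and have more than $q$ vertices. Each vertex is therefore charged $O(q^{\lambda-1})$, which gives the first term.

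Now build a complete dissection tree for each remaining component. The separators at a node and at its ancestors have $O(q^\lambda)$ vertices in total. Take a lowest node whose subtree has more than $p$ marked vertices not yet set aside. Remove the separators at this node and its ancestors, and set the subtree aside. This cuts the subtree into components with at most $p$ marked vertices each. The step can be repeated at most $t/p$ times. ∎

### 2.3. Vertex expansion

For a graph $F$ with $s\ge2$ vertices let $\Psi(F)=\min|\partial Y|/|Y|$. The minimum is over sets with $0<|Y|\le s/2$, and $\partial Y$ is the set of vertices outside $Y$ that have a neighbour in $Y$.

**Theorem 2.2** (Olesker-Taylor and Zanetti [17, Theorem A]). *If $F$ is connected, there is a symmetric stochastic matrix $P$, whose off-diagonal nonzeros lie on edges of $F$, such that the second smallest eigenvalue of $I-P$ is $\Omega(\Psi(F)^2/\log s)$.*

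## 3. Column selection with relative error

We find a small set $J$ for which the unselected columns have small norm, $\|A_{\bar J}\|\le(1+\epsilon)\sigma_{k+1}(A)$. We start from the set of all columns and shrink it in rounds. Each round first selects a few auxiliary columns whose deletion leaves few members of $J$ in any ball. A local test then decides which members of $J$ must be kept.

### 3.1. Scattering a set of columns

Fix a set $J$ and an integer $r\ge2$. Let

$$w=w(r)=\lceil c_2(r\log r)^\beta\rceil, \tag{3.1}$$

where $c_2$ is a large constant. A *fan* consists of a vertex, its centre, and $w$ paths of length at most $r$ from the centre to $w$ distinct vertices of $J$. The paths may overlap.

The procedure SCATTER$(J,r)$ starts with $Z=\emptyset$. While $G-Z$ contains a fan, it records one and adds to $Z$ every vertex that now lies on at least $w$ recorded paths. It then returns $Z$.

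**Lemma 3.1.** *If $c_2$ is large enough, then for any choice of fans $|Z|\le|J|/4$, and every ball of radius $r$ in $G-Z$ contains fewer than $w$ vertices of $J$.*

*Proof.* The centre of a recorded fan enters $Z$ at once. So the centres are distinct and the procedure stops. The second assertion is the stopping condition.

Let $\nu$ be the number of fans. Every vertex lies on fewer than $2w$ recorded paths, and counting incidences gives $|Z|\le\nu(r+1)$. Suppose that $\nu(r+1)>|J|/4$. We construct a subgraph that violates Lemma 2.1.

Choose an integer $K=O(\log r)$ with $(2r+1)80^K/K!\le10^{-3}$, and set

$$q=(10c_1rK)^\beta,\qquad p=10c_1Kq^\lambda,\qquad D=\left\lfloor\frac{w}{8(r+1)}\right\rfloor .$$

Since $1+\beta\lambda=\beta$, we have $rp=q$. We can therefore choose $c_2$ so that $D-1\ge5000p$.

At each vertex of $J$, split the recorded paths ending there into groups of exactly $D$, leaving fewer than $D$ over. Since $D|J|<\nu w/2$, at least half of the $\nu w$ paths are grouped. A *link* is a pair of paths in one group. It has at most $2r+1$ vertices and joins the centres of two different fans. We also regard the links as edges of a multigraph on the centres.

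Keep each link independently with probability $\pi=40/(w(D-1))$. Each grouped path is in $D-1$ links, so the expected number of kept links is

- between $10\nu$ and $20\nu$ in total;
- at most $80$ through a given vertex of $G$;
- at most $40$ ending at a given centre;
- at most $40/(D-1)$ between two given centres.

We bound the probabilities of three events.

(a) *Fewer than $4\nu$ links are kept.* By Chebyshev's inequality the probability is at most $1/3.6<0.28$.

(b) *At least $\nu$ kept links are crowded.* Here a link is crowded if one of its vertices lies on at least $K$ other kept links. Given that a link is kept, it is crowded with probability at most $(2r+1)80^K/K!$. By Markov's inequality the event has probability at most $0.02$.

(c) *The centres have a partition into parts of size at most $p$ with at least $2\nu$ kept links inside parts.* A spanning forest of these links has components of size at most $p$, and at least $\nu$ further kept links lie inside its components.

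After rooting its trees, a forest is specified by giving each centre either no link or one link ending there. Hence the sum of $\pi^{|T|}$ over all forests $T$ is at most $41^\nu$. For a fixed forest with components of size at most $p$, the expected number of other kept links inside components is at most $20\nu p/(D-1)$. So at least $\nu$ of them are kept with probability at most $(20ep/(D-1))^\nu$. The event has probability at most $(820ep/(D-1))^\nu<0.45$.

Some outcome therefore avoids (a), (b) and (c). In this outcome take $3\nu$ kept links that are not crowded. Their union $F$ has at most $9\nu r$ vertices, and each vertex lies on at most $K$ of these links. Apply Lemma 2.1 to $F$ with the centres marked. It removes at most

$$c_1\left(\frac{9\nu r}{10c_1rK}+\frac{\nu}{10c_1K}\right)=\frac\nu K$$

vertices, which meet at most $\nu$ links. At least $2\nu$ links remain inside components, and each component has at most $p$ centres. This is event (c), a contradiction. ∎

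### 3.2. A local test for large eigenvalues

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell\ge1$, let $H'$ be positive semidefinite, and let $\mu>0$. We call an index $a$ *active for $(H',\mu,\ell)$* if

$$y_a^TH'y_a>\mu\,y_a^Ty_a,\qquad\text{where } y_a=T_\ell(2H'/\mu-I)\,e_a. \tag{3.2}$$

The vector $y_a$ is supported in the ball of radius $\ell$ about $a$ in the graph of $H'$.

**Lemma 3.2.** *Suppose that $\|H'[\bar J]\|\le\mu$, that every ball of radius $2\ell+1$ in the graph of $H'$ contains at most $w$ indices of $J$, and that no index of $J$ is active. If $\eta>0$ satisfies*

$$\eta^3(1+\sqrt\eta)^{4\ell-4}\ge8w, \tag{3.3}$$

*then $\|H'\|\le(1+\eta)\mu$.*

*Proof.* Scale so that $\mu=1$. We may assume that $\|H'\|=1+\delta$ with $\delta>0$. Let $x$ be a unit eigenvector for this eigenvalue. From

$$((1+\delta)I-H'[\bar J])\,x_{\bar J}=H'(\bar J,J)\,x_J$$

we get $\delta\|x_{\bar J}\|\le(1+\delta)\|x_J\|$. Hence $\|x_J\|^2\ge\delta^2/(2(1+\delta)^2)$.

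The polynomial $\psi(t)=1+(t-1)T_\ell(2t-1)^2$ has degree $2\ell+1$ and is nonnegative for $t\ge0$. So $\psi(H')[J]$ is positive semidefinite and has at most $w$ nonzeros per row. Its diagonal entries are at most one because no index of $J$ is active. All its entries are then at most one in modulus, and its norm is at most $w$.

On the other hand $\psi(H')\succeq\psi(1+\delta)xx^T$, and $T_\ell(1+2\delta)\ge\frac12(1+\sqrt\delta)^{2\ell}$. Therefore

$$w\ge\psi(1+\delta)\|x_J\|^2\ge\frac{\delta^3(1+\sqrt\delta)^{4\ell}}{8(1+\delta)^2}\ge\frac18\,\delta^3(1+\sqrt\delta)^{4\ell-4}.$$

The last expression increases with $\delta$, so (3.3) gives $\delta\le\eta$. ∎

For $\eta\le1/4$, let $\ell(\eta)$ be the least $\ell\ge1$ satisfying (3.3) with $w=w(3\ell+1)$. By (3.1),

$$\ell(\eta)=O(\eta^{-1/2}\log(1/\eta)),\qquad w(3\ell(\eta)+1)=O(\kappa(\eta)). \tag{3.4}$$

The degree carries no factor $\log n$. The reason is that an eigenvector above the level $(1+\eta)\mu$ must have substantial weight on the scattered set $J$.

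### 3.3. Selection when a tolerance is given

Algorithm 1 combines the two lemmas. The early rounds use a smaller $\eta$. They may keep more columns, but the later rounds remove the excess.

> **Algorithm 1.** SELECT$(A,\tau,\epsilon)$: select columns so that the remaining ones have norm at most $\sqrt{1+\epsilon}\,\tau$
>
> 1. Set $J=\{1,\dots,n\}$ and $\mu=\tau^2$.
> 2. For $t=\lfloor\log_4n\rfloor+1$ down to $1$:
>    - (a) Set $\eta_t=\epsilon/(4t^2)$, $\ell=\ell(\eta_t)$, $Z=$ SCATTER$(J,3\ell+1)$, and $J'=Z$.
>    - (b) While some $a\in J\setminus J'$ is active for $(H[\overline{J'}],\mu,\ell)$, choose one such $a$ as a *pivot*. Add to $J'$ all vertices of $J$ within distance $2\ell+1$ of $a$ in $G-Z$.
>    - (c) Set $J=J'$ and $\mu=(1+\eta_t)\mu$.
> 3. Return $J$.

**Theorem 3.3.** *Let $G_\cap(A)\in\mathcal S$, $\tau>0$ and $0<\epsilon\le1$. The output of Algorithm 1 satisfies $\|A_{\bar J}\|^2\le(1+\epsilon)\tau^2$. If $k\ge1$ and $\tau\ge\sigma_{k+1}(A)$, then*

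$$|J|\le1+k\sum_t4^{1-t}w_t=O(k\,\kappa(\epsilon)),\qquad w_t=w(3\ell(\eta_t)+1), \tag{3.5}$$

*where the sum is over the rounds.*

*Proof.* We show that $\|H[\bar J]\|\le\mu$ holds between rounds. Initially $\bar J$ is empty. At the end of step (b), apply Lemma 3.2 to $H'=H[\overline{J'}]$ and the set $J\setminus J'$. Deleting this set from $H'$ leaves a principal submatrix of $H[\bar J]$, which has norm at most $\mu$. The condition on balls follows from Lemma 3.1 because $Z\subseteq J'$. Hence $\|H'\|\le(1+\eta_t)\mu$. Since $\prod_t(1+\eta_t)\le e^{\epsilon/2}\le1+\epsilon$, the first assertion follows.

The pivots of one round are at pairwise distance at least $2\ell+2$ in $G-Z$. Extend their vectors $y_a$ from (3.2) by zeros. The supports are disjoint, and no edge of $G$ joins two of them. So $H-\mu I$ is positive definite on the span of these vectors. If $\tau\ge\sigma_{k+1}(A)$, the minimax principle allows at most $k$ pivots.

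Each pivot adds fewer than $w_t$ vertices. Thus $|J'|\le|J|/4+kw_t$, and iterating gives the inequality in (3.5). By (3.4) we have $w_t=O(t^{3\beta}\kappa(\epsilon))$, so the sum is $O(\kappa(\epsilon))$. ∎

### 3.4. Approximation when the rank is given

**Theorem 3.4.** *Let $G_\cap(A)$ belong to an $n^\lambda$-separable class, $0<\lambda<1$, and let $1\le k<n$ and $0<\epsilon\le1$. There are a set $J$ with $|J|=O(k\,\kappa(\epsilon))$ and a matrix $V$ with at most $k$ orthonormal columns such that*

$$\|A-\tilde A_k\|\le(1+\epsilon)\,\sigma_{k+1}(A),$$

*where $\tilde A_k$ equals $A_JVV^T$ in the columns $J$ and is zero elsewhere.*

*Let $C=A_J$, and let $R$ consist of the rows of $A$ in which $C$ has a nonzero. The same bound holds for $\|A-CUR\|$ with some $U$ of rank at most $k$.*

*Proof.* We obtain the factor $(1+\epsilon)^2$. Using $\epsilon/3$ in place of $\epsilon$ then proves the theorem. Write $\sigma=\sigma_{k+1}(A)$.

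*Choosing the columns.* Let $J_0$ index the $\min(n,\chi k)$ longest columns. Let $\theta$ be the largest remaining column norm, or zero if no column remains. Columns of one colour are orthogonal, and any $\chi k+1$ columns include $k+1$ of one colour. Hence

$$\theta\le\sigma,\qquad\|A_{\bar J_0}\|^2\le\chi\theta^2. \tag{3.6}$$

Run Algorithm 1 with $\tau^2=(1+\epsilon)^i\theta^2$ for $i=0,1,\dots$, as long as $\tau^2<\chi\theta^2$. Accept the first run that satisfies the inequality in (3.5), and put $\rho=(1+\epsilon)\tau^2$. If no run is accepted, put $J=J_0$ and $\rho=\chi\theta^2$. Every rejected $\tau$ is smaller than $\sigma$. So in all cases

$$\|A_{\bar J}\|^2\le\rho\le(1+\epsilon)^2\sigma^2. \tag{3.7}$$

The rest of the proof uses only (3.7), which remains true if $J$ is enlarged.

*Reducing the rank.* Let $\bar C=A_{\bar J}$. Let $q\ge2$ be the least integer with $(1+\epsilon)^{-q}\le\epsilon/2$. For positive $\mu\ge(1+\epsilon)\rho$ define

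$$S=\mu I-\bar C\bar C^T,\qquad W=C^TS^{-1}C,\qquad\tilde W=\sum_{j=0}^{q-1}\mu^{-j-1}C^T(\bar C\bar C^T)^jC. \tag{3.8}$$

Then $S\succ0$, and the geometric series gives $\tilde W\preceq W\preceq(1+\epsilon)\tilde W$. We have $CC^T-S=AA^T-\mu I$. By the law of inertia, $W$ has as many eigenvalues above $1$ as $AA^T$ has above $\mu$. In particular $\sigma_{k+1}(\tilde W)\le1$ whenever $\mu\ge\sigma^2$.

Put $\mu_0=\max(\sigma_{k+1}(C)^2,(1+\epsilon)\rho)$. If $\mu_0=0$, then $\bar C=0$ and $\operatorname{rank}C\le k$, and we let $V$ span the row space of $C$.

Otherwise let $\mu$ be the first of the values $(1+\epsilon)^i\mu_0$, $i\ge0$, for which $\sigma_{k+1}(\tilde W)\le1$. Weyl's inequality gives $\sigma^2\le2\mu_0$, so $O(1/\epsilon)$ values are tried. Also

$$\mu\le\max(\mu_0,(1+\epsilon)\sigma^2)\le(1+\epsilon)^3\sigma^2.$$

Let $V$ hold the eigenvectors of $\tilde W$ with eigenvalues above $1$, and let $P=I-VV^T$. Then $PWP\preceq(1+\epsilon)I$, which is equivalent to $CPC^T\preceq(1+\epsilon)S$. Up to column order the residual is $E=[CP,\ \bar C]$, and

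$$EE^T=CPC^T+\bar C\bar C^T\preceq(1+\epsilon)\mu I\preceq(1+\epsilon)^4\sigma^2I.$$

*The CUR form.* Let $\Pi$ be the orthogonal projector onto the range of $CV$. Since $\Pi\tilde A_k=\tilde A_k$, we have $\|A-\Pi A\|\le\|A-\tilde A_k\|$. If $\mathcal I$ is the set of nonzero rows of $C$, then $\Pi A=CUR$ with $U=V\,(C(\mathcal I,:)V)^+$. ∎

If $A$ has at most $d$ nonzeros per column, then $R$ has at most $d|J|$ rows. Note also that (3.6) gives the constant factor $\sqrt\chi$ by colouring alone. The separators are needed to pass from a constant to $1+\epsilon$.

## 4. Complexity analysis

We count arithmetic operations, comparisons and operations on adjacency lists. As usual, a symmetric eigendecomposition of order $s$ is charged $O(s^3)$ operations. The algorithm is given $c$ and $\lambda$, but it never computes a separator.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.4, $J$ and $V$ can be computed deterministically with*

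$$O\left(\mathrm{nnz}(A)+n\,(\epsilon^{-1}\log n)^{\alpha}+k^3\epsilon^{-\alpha}\right)$$

*operations, where $\alpha$ depends only on $\lambda$.*

*Proof.* The nonzeros of a row form a clique of $G$, so each row has at most $\chi$ of them. Forming $H$ and $G$ therefore costs $O(\mathrm{nnz}(A)+n)$. Recall that $G$ has $O(n)$ edges.

*Scattering.* We run SCATTER$(J,r)$ in stages $i=1,\dots,r$. At the start of stage $i$, every ball of radius $i-1$ in $G-Z$ contains fewer than $w$ vertices of $J$. Grow a breadth-first tree of depth $i-1$ from each vertex of $J\setminus Z$. Each vertex lies in fewer than $w$ trees, so this costs $O(wn)$. The method of Even and Shiloach [8] maintains these trees under deletions at a total cost of $O(r)$ per edge initially scanned.

Visit each surviving vertex $u$ once. The vertices of $J$ within distance $i$ of $u$ are the roots of the trees that contain $u$ or one of its neighbours. They are found with $O(w(1+\deg u))$ operations. If there are at least $w$, read off a fan with $O(wr)$ operations, and update $Z$ and the trees. Deletions only increase distances, so the invariant holds for the next stage. The total cost is $O(wr^2n)$.

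*Local tests.* Evaluating (3.2) costs $O(\ell)$ times the sum of $1+\deg v$ over the ball of radius $\ell$ about $a$ in $G-Z$. Each vertex lies in fewer than $w$ such balls. The test at $a$ can change only after a pivot within distance $3\ell+1$ of $a$, and there are fewer than $w$ such pivots. So step (b) costs $O(\ell w^2n)$.

There are $O(\log n)$ rounds in each of $O(1/\epsilon)$ runs. By (3.4), $\ell$ and $w$ are polynomial in $\epsilon^{-1}\log n$.

*The coefficients in (3.8).* Before forming them we enlarge $J$. Put $Z_0=J$ and $Z_{i+1}=$ SCATTER$(Z_i,q)$ until the empty set is reached, which takes $O(\log n)$ steps. Replace $J$ by $\bigcup_iZ_i$. Its size grows by a factor of at most $4/3$.

The coefficient for $j=0$ is $H[J]$. For $1\le j<q$,

$$C^T(\bar C\bar C^T)^jC=H(J,\bar J)\,H[\bar J]^{j-1}H(\bar J,J).$$

Given $a\in J$, choose $i$ with $a\in Z_i\setminus Z_{i+1}$. The vectors $H[\bar J]^{j-1}H(\bar J,a)$ are supported in the ball of radius $q$ about $a$ in $G-Z_{i+1}$. By Lemma 3.1, a vertex lies in $O(w(q)\log n)$ of these balls. Sparse products therefore give all the coefficients with $O(q\,w(q)\,n\log n+q|J|^2)$ operations.

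What remains is $O(1/\epsilon)$ evaluations of $\tilde W$ and eigendecompositions of order $|J|=O(k\kappa(\epsilon))$. ∎

## 5. Lower bounds

The lower bounds hold even if the rank of $X$ in (1.1) is unrestricted. Both rest on the following lemma.

**Lemma 5.1.** *Let $M\succeq0$ have absolute row sums at most $1/2$ and second smallest eigenvalue at least $g>0$. There is a matrix $A$ with $A^TA=I-M$ whose column intersection graph is the graph of $M$. Suppose that a nonzero vector $y$ vanishes on $J$ and satisfies $y^TMy\le\frac g4\|y\|^2$. Then*

$$\|A-A_JX\|>(1+g/5)\,\sigma_2(A)\qquad\text{for every }X.$$

*Proof.* The matrix $H=I-M$ is diagonally dominant. For each nonzero $H(i,j)$ with $i<j$, give $A$ the row $|H(i,j)|^{1/2}(e_i+\operatorname{sign}(H(i,j))e_j)^T$. Complete the diagonal with one multiple of each $e_i^T$.

Let $\|y\|=1$ and $z=AH^{-1}y$. Then $A^Tz=y$ and $A_J^Tz=0$, so $\|(A-A_JX)^Tz\|=1$. Since $H^{-1}\preceq I+2M$, we have $\|z\|^2\le1+g/2$. Also $\sigma_2(A)^2\le1-g$ and $g\le1/2$. Hence

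$$\frac{\|A-A_JX\|^2}{\sigma_2(A)^2}\ge\frac1{(1+g/2)(1-g)}\ge1+\frac g2>\left(1+\frac g5\right)^2. \qquad ∎$$

### 5.1. Small separators are necessary

**Theorem 5.2.** *Let $\mathcal S$ be a class of graphs closed under subgraphs. Suppose that there are $c',b>0$ such that, for every $A$ with $G_\cap(A)\in\mathcal S$ and every $0<\epsilon\le1$, (1.1) can be satisfied for $k=1$ with $|J|\le c'\epsilon^{-b}$. Then $\mathcal S$ is $n^\lambda$-separable for every $\lambda$ with $1-\frac1{2b+2}<\lambda<1$.*

*Proof.* Let $F\in\mathcal S$ be connected with $s\ge2$ vertices. Take $P$ from Theorem 2.2, put $M=(I-P)/4$, and let $g$ be the second smallest eigenvalue of $M$. If $|J|\le gs/2$, the indicator vector $y$ of $\bar J$ satisfies

$$y^TMy\le|J|/4\le\tfrac g4\|y\|^2.$$

Lemma 5.1 and the hypothesis with $\epsilon=g/5$ give $gs/2<c'(g/5)^{-b}$. So $g=O(s^{-1/(b+1)})$ and

$$\Psi(F)=O(\sqrt{g\log s})=O(s^{\lambda-1}).$$

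The bound also holds for disconnected $F$, where $\Psi(F)=0$.

Now take a member with $n\ge2$ vertices. While more than $2n/3$ vertices remain, choose a set $Y$ attaining $\Psi$ in the remaining graph. Put $\partial Y$ in the separator and set $Y$ aside. Each $Y$ has at most $n/2$ vertices, and the separator has $O(n^{\lambda-1})\sum|Y|=O(n^\lambda)$ vertices. ∎

Theorems 3.4 and 5.2 together give an equivalence. A class closed under subgraphs admits (1.1) with $k\,\mathrm{poly}(1/\epsilon)$ columns if and only if it is $n^\lambda$-separable for some $\lambda<1$. Sparsity alone does not suffice. If $P$ is the random walk on a cubic expander, then $g$ is a constant, and the argument above shows that $\Omega(n)$ columns are needed for a fixed $\epsilon$.

### 5.2. The exponent is optimal

**Theorem 5.3.** *For every $1/2\le\lambda<1$ there are an $n^\lambda$-separable class $\mathcal S$ and constants $c',\epsilon_0>0$ with the following property. For all $k\ge1$ and $0<\epsilon\le\epsilon_0$ there is a matrix $A$, with $G_\cap(A)\in\mathcal S$ and $O(1)$ nonzeros per row and column, for which (1.1) requires*

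$$|J|\ge c'k\,(\epsilon\log(1/\epsilon))^{-\beta/2}.$$

*Proof.* The columns will be the arcs of a network, and the leading right singular vector will be a circulation. The network has enough detours for this circulation to avoid any small set of arcs at little cost.

*Step 1: the matrix.* Let $L=2^h$ with $h\ge3$. A *cable* is the following directed graph. Its nodes are the triples $(j,\omega,x)$ with level $0\le j\le h$, word $\omega\in\{0,1\}^j$, and position $x\in2^{-j}\mathbb Z/L\mathbb Z$. It has

- horizontal arcs $(j,\omega,x)\to(j,\omega,x+2^{-j})$;
- for $j<h$, vertical arcs from $(j,\omega,x)$ to $(j+1,\omega0,x)$ and to $(j+1,\omega1,x)$.

The level $j(e)$ of an arc is the level of its head. The $L$ arcs of level $0$ form the *base cycle*.

Let $N$ be the least even integer with $N\ge L^{\beta-1}$. Take a cubic graph $\Gamma$ on $N$ vertices whose Laplacian gap is at least an absolute constant [12]. Colour its edges properly with four colours. Divide the circle $\mathbb R/L\mathbb Z$ at the multiples of $L/8$ into eight sectors, and assign the colours to four alternate sectors.

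Take one cable for each vertex of $\Gamma$. For each edge of $\Gamma$, *couple* the base arcs of its two cables that have equal positions in the sector of its colour. Each base arc is in at most one coupled pair.

A vector $y$ indexed by all arcs represents the flow $f_e=2^{-j(e)}y_e$. For a node $v$ of level $j$, let $(By)_v$ be $2^j$ times the net outflow of $f$ at $v$. Let $y^+$ be the part of $y$ on arcs of positive level. Define

$$Q(y)=\|y^+\|^2+\sum_{e,e'\text{ coupled}}(y_e-y_{e'})^2,\qquad\mathcal E(y)=\|By\|^2+\eta\,Q(y),\qquad\eta=\frac1{(h+1)L^2},$$

and let $M$ be the matrix of the form $\mathcal E/20$. The absolute row and column sums of $B$ are at most $4$ and $2$. So the absolute row sums of $M$ are at most $(8+2)/20=1/2$. The graph of $M$ has bounded degree. The indicator $y^0$ of all base arcs satisfies $By^0=0$, $Q(y^0)=0$ and $\|y^0\|^2=NL$.

*Step 2: the gap.* Consider one cable. Let $\bar y$ be the mean of its base values $y_0,\dots,y_{L-1}$, and put $u_i=y_i-\bar y$. Let $\varphi$ be the continuous function on the circle with $\varphi(0)=0$ and slope $u_i$ on $[i,i+1]$. Then $|\varphi|\le\sqrt L\,\|u\|$. Evaluate $\varphi$ at the positions of the nodes. Summation by parts gives

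$$\sum_e2^{-j(e)}y_e\,\big(\varphi(\text{head }e)-\varphi(\text{tail }e)\big)=-\sum_v2^{-j(v)}\varphi(v)(By)_v .$$

On the left, the base arcs contribute $\|u\|^2$ and the vertical arcs contribute zero. Above $[i,i+1]$ there are $4^j$ horizontal arcs of level $j\ge1$, each with coefficient $4^{-j}u_i$. By the Cauchy–Schwarz inequality all these arcs contribute at most $\|u\|\|y^+\|$ in modulus.

There are $4^jL$ nodes of level $j$, so the right side is at most $\eta^{-1/2}\|u\|\|By\|$ in modulus. Thus $\|u\|\le\|y^+\|+\eta^{-1/2}\|By\|$ on each cable. Summing over the cables $a$ gives $\eta\sum_a\|u^a\|^2\le2\mathcal E(y)$.

For a coupled pair $e,e'$ in cables $a,a'$ we have $\bar y_a-\bar y_{a'}=(y_e-y_{e'})-u_e+u_{e'}$. Each edge of $\Gamma$ has $L/8$ such pairs, so

$$\eta L\sum_{\{a,a'\}\in\Gamma}(\bar y_a-\bar y_{a'})^2\le72\,\mathcal E(y).$$

If $y\perp y^0$, then $\sum_a\bar y_a=0$, and the gap of $\Gamma$ gives $\eta L\sum_a\bar y_a^2=O(\mathcal E(y))$. Finally,

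$$\|y\|^2=\|y^+\|^2+\sum_a\|u^a\|^2+L\sum_a\bar y_a^2.$$

Hence the second smallest eigenvalue of $M$ is at least $g=\gamma\eta$, for an absolute constant $\gamma>0$.

*Step 3: avoiding a set of arcs.* We show that for every set $J$ of arcs there is a vector $y$ with

$$y_J=0,\qquad By=0,\qquad\|y-y^0\|^2\le60|J|. \tag{5.1}$$

It suffices to treat one cable. If $|J|>L/2$, take $y=0$.

Otherwise, for $\omega\in\{0,1\}^h$ define the *sheet* of $\omega$ as the subgraph on the nodes whose word is a prefix of $\omega$. A sheet is planar. Its faces are the bottom face bounded by the base cycle, the top face bounded by its cycle of level $h$, and pentagons between consecutive levels. The top cycles are disjoint, so at least $2^{h-1}$ sheets have no arc of $J$ on the top cycle.

In such a sheet, let $\mathcal D$ be the set of faces that can be reached from the bottom face by crossing arcs of $J$. It does not contain the top face. Orient all faces coherently, so that the boundary of the bottom face is the base cycle. The sum of the boundaries of the faces in $\mathcal D$ is a circulation. It vanishes on $J$, because the two sides of an arc of $J$ are both in $\mathcal D$ or both outside it. It differs from the base cycle by at most one on each arc, and only on pentagons that contain an arc of $J$.

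Let $f$ be the average of these circulations, and put $y_e=2^{j(e)}f_e$. An arc of level $j$ lies in $2^{h-j}$ sheets, so $|y_e-y^0_e|\le2$. Each arc lies on at most three pentagons of the cable. So $y-y^0$ has at most $15|J|$ nonzeros, and (5.1) follows.

Now let $|J|\le\delta NL$ with $\delta=\min(1/240,\gamma/96)$. By (5.1) we have $\|y\|^2\ge NL/4$ and

$$y^TMy=\frac\eta{20}\,Q(y-y^0)\le6\eta|J|\le\frac g4\|y\|^2. \tag{5.2}$$

*Step 4: separators.* To an arc of level $j$, with tail position $x$ and head word $\omega$, assign the closed square $[x,x+2^{-j}]\times I_\omega$. Here $I_\omega\subseteq[0,1]$ is the dyadic interval with binary digits $\omega$. Each square is assigned to at most two arcs per cable. Arcs that are adjacent in the graph of $M$ share a node or are coupled. Their squares therefore intersect, and their levels differ by at most one.

Consider a subgraph of the graph of $M$ with $s$ vertices. In each of the four uncoloured sectors choose a uniformly random vertical line. Remove the vertices whose squares meet a line. There are at most $\min(s,2NL4^j)$ vertices of level $j$, and each is removed with probability at most $8\cdot2^{-j}/L$. For some choice of lines the number removed is thus

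$$O\Big(\sum_{j\ge0}\min(2^{-j}s/L,\ 2^jN)\Big)=O\Big(\min\big(s/L,\ \sqrt{sN/L}\big)\Big).$$

If $s\le L^\beta$, then $s/L\le s^\lambda$. If $s>L^\beta$, then $\beta\ge2$ gives $N/L=O(s^{1-2/\beta})$, so $\sqrt{sN/L}=O(s^\lambda)$. In both cases $O(s^\lambda)$ vertices are removed.

Each remaining component lies between two consecutive lines. It uses couplings of only one colour, so it meets at most two cables. Its squares can be drawn in the plane, and each belongs to at most four of its vertices. We separate it by the standard geometric argument [11, 18].

Let the component have $s'$ vertices, with $s'$ larger than a suitable constant. Say that a region contains a vertex if it contains its square. Let $S$ be a smallest axis-parallel square containing at least $s'/100$ vertices, and let $\rho$ be its side. Write $tS$ for its concentric dilation by $t$.

A vertex in $2S$ of side at most $\rho/4$ lies in one of $49$ fixed squares of side $\rho/2$. Only $O(1)$ vertices in $2S$ have a larger side. By the minimality of $S$, the square $2S$ contains at most $0.49s'+O(1)$ vertices.

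Choose $t$ uniformly in $[1,2]$, and remove the vertices in $tS$ that have a neighbour not contained in $tS$. There are at most $\min(s',16\rho^24^j)$ vertices of level $j$ in $2S$. Each is removed with probability $O(2^{-j}/\rho)$. The expected number removed is

$$O\Big(\sum_j\min\big(s'/(2^j\rho),\ 2^j\rho\big)\Big)=O(\sqrt{s'}),$$

and the new components have at most $0.99s'$ vertices.

Repeating this a bounded number of times on the largest component leaves components of size at most $2s/3$. Since $\lambda\ge1/2$, the separator has $O(s^\lambda)$ vertices in all. Let $\mathcal S$ consist of all subgraphs of disjoint unions of the graphs of $M$, over all $h$. In a disjoint union only the largest component needs to be separated, so $\mathcal S$ is $n^\lambda$-separable.

*Step 5: conclusion.* For small $\epsilon$, choose the largest $h$ with $g/5\ge\epsilon$. Then $L=\Theta((\epsilon\log(1/\epsilon))^{-1/2})$. Let $A_1$ be the matrix given by Lemma 5.1, and let $A$ be block diagonal with $k$ copies of $A_1$. Then $\sigma_{k+1}(A)=\sigma_2(A_1)$.

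If $|J|\le\delta kNL$, some block has at most $\delta NL$ selected columns. By (5.2) and Lemma 5.1, the corresponding diagonal block of $A-A_JX$ has norm greater than $(1+\epsilon)\sigma_{k+1}(A)$. Hence (1.1) requires $|J|>\delta kNL\ge\delta kL^\beta$. ∎

## 6. Conclusions and future work

Among classes of column intersection graphs closed under subgraphs, the $n^\lambda$-separable classes with $\lambda<1$ are exactly those for which $k\,\mathrm{poly}(1/\epsilon)$ columns give relative error in the spectral norm. For $1/2\le\lambda<1$, the worst-case number of columns over such classes is $k\epsilon^{-1/(2(1-\lambda))}$ up to logarithms of $1/\epsilon$. We have not determined the optimal exponent for $\lambda<1/2$, and particular classes may need fewer columns than the worst case.

The constants in Lemma 3.1 are large, and we have not tested the algorithm numerically. Its behaviour in floating point arithmetic and its communication cost remain to be studied.
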